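\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}

\title{The information price of stable abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coarse map is useful only if small mistakes in reading it cause small mistakes on the road. Abstractions in reinforcement learning are certified in the same spirit: value error is bounded by an abstraction error $\eps$ plus a multiple $\Lambda$ of the Bellman residual. We determine how much state information such a certificate costs when one abstraction must serve every reward function. At horizon $H$, the worst-case rate grows as $\eps^{-\alpha}$, whatever the number of states. For $\Lambda=1$, which covers all abstract MDPs, hard or soft, the exponent is exactly $2H$. For $\Lambda=H^\lambda$ with $\lambda$ not an integer, it is $(2+o(1))H/\lceil\lambda\rceil$, so it falls in discrete steps. Reaching an exponent $k$ with $1\ll k\ll H$ takes exactly $\Lambda=k^{(2+o(1))H/k}$. The lower bounds hold for arbitrary encoders and arbitrary nonlinear backups. They are attained by abstract MDPs with negative transition weights. In particular, an exponent that does not grow with the horizon is available only to abstractions that are exponentially ill-conditioned.
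\end{abstract}

\section{Introduction}

An abstraction has two jobs. It should discard information, and it should leave a problem whose approximate solutions can be trusted. Rosas~\cite{rosas} brings these together. He builds soft state-action abstractions by rate-distortion, shows that their backup is a contraction, and bounds value error by a learning error plus an abstraction error. This bound tells an agent when to refine its abstraction.

How much information must such an abstraction keep, and could a different kind keep less? Abstract MDPs are only one option. A backup could come from a game, a model with negative probabilities, or a neural network. Such backups may compress better, but they may also magnify the errors made while solving the abstract problem. The tension between stable and expressive approximations has been recognised since the work of Gordon~\cite{gordon}. To our knowledge, it has not been quantified in terms of information.

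This paper finds the exchange rate. We allow any stochastic encoder and any backup operators. We measure three things: the mutual information between state and code, the abstraction error over all reward functions, and the factor $\Lambda$ by which learning errors can be amplified. Our contributions are:
\begin{itemize}
\item \emph{A sharp trade-off.} We determine the optimal rate exponent as a function of $\Lambda$, including its leading constant in the regimes listed in Corollary~\ref{cor:regimes}.
\item \emph{A staircase.} When $\Lambda$ is polynomial in the horizon, only whole powers of $H$ matter. Successive powers lower the exponent from $2H$ to about $2H/2$, $2H/3$, and so on.
\item \emph{An obstruction to stable compression.} An exponent that is bounded in $H$ requires $\Lambda=e^{\Omega(H)}$, whatever the architecture.
\item \emph{A method for nonlinear decoders.} We identify changes of the reward that a stable decoder of low rate cannot detect, and combine them through an adaptive cancellation argument.
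\end{itemize}

\section{Related Work}

\paragraph{Abstraction as compression.}
Homomorphisms~\cite{ravindran} and bisimulation metrics~\cite{ferns} say when states and actions may be merged. Rate-distortion versions appear in~\cite{abel,arumugam,rosas}. A single known task admits very small abstractions, obtained by encoding its solution~\cite{hutter}. We therefore ask that the values of all tasks be preserved, in the spirit of value equivalence~\cite{grimm}. Negative probabilities are known to shrink exact world models~\cite{vat}. We study approximate optimal control, and show what negativity can buy there.

\paragraph{Stability.}
Non-expansive approximators make value iteration safe, while others can diverge~\cite{gordon,tvr}. Zanette et al.~\cite{zanette} give guarantees in terms of how far a linear approximator extrapolates. These works analyse given architectures. Our lower bound applies to all of them. It is closer in spirit to the accuracy--stability barrier for interpolation of Platte, Trefethen and Kuijlaars~\cite{platte}, although the setting and proof are unrelated.

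\paragraph{Sampled trees.}
Sparse sampling~\cite{kearns} and random scenario trees~\cite{pflug} have size of order $\eps^{-2H}$. Reaiche~\cite{reaiche} gives a lower bound for the sample-average method itself. Multilevel Monte Carlo~\cite{heinrich,giles} removes the horizon from the exponent for nested expectations~\cite{syed} and for Bellman equations~\cite{beck,belomestny}. Our upper bound is this multilevel construction with a limited number of levels. The main new result is the converse, which shows that no code trades stability for size at a better rate.

\paragraph{Borrowed techniques.}
The reduction in Lemma~\ref{lem:leaves} uses the density-restoring partition of G\"o\"os, Pitassi and Watson~\cite{gpw}. The division of tree edges into heavy and light follows Sleator and Tarjan~\cite{sleator}.

\section{Abstractions with arbitrary backups}

An \emph{environment} $(\mathcal S,\mathcal A,P,o)$ has finite state and action sets, a transition kernel $P$, and an observation map $o:\mathcal S\to\mathcal O$ with $2\le|\mathcal O|<\infty$. The controller sees the state, and rewards depend on the observation. A \emph{task} is a function $g:\mathcal O\to[0,1]$, paid after $H$ steps. Its optimal value is
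\[
V^g:=T^H(g\circ o),\qquad (TV)(s):=\max_{a\in\mathcal A}\E_{s'\sim P(\cdot\mid s,a)}V(s').
\]
Running and history-dependent rewards fit this format once past observations are recorded in the state and in the observation.

\begin{definition}
An \textbf{abstraction} consists of finite sets $\bar{\mathcal S}_0=\mathcal O,\bar{\mathcal S}_1,\dots,\bar{\mathcal S}_H$, arbitrary maps $\bar T_h:\mathbb R^{\bar{\mathcal S}_{h-1}}\to\mathbb R^{\bar{\mathcal S}_h}$, and an encoder $\nu:\mathcal S\to\Delta(\bar{\mathcal S}_H)$. Its \textbf{decoder} is $F:=\bar T_H\cdots\bar T_1$. Its \textbf{abstraction error} is
\[
\sup_{g}\|\Gamma F(g)-V^g\|_\infty,\qquad\text{where}\quad(\Gamma\bar V)(s):=\sum_{\bar s}\nu(\bar s\mid s)\bar V(\bar s).
\]
\end{definition}

\begin{definition}
The \textbf{amplification} of an abstraction is the largest Lipschitz constant, in $\|\cdot\|_\infty$, of the maps $\bar T_H\cdots\bar T_{h+1}$ for $0\le h\le H$. The empty composition is the identity, so the amplification is at least $1$.
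\end{definition}

The soft state-action abstractions of~\cite{rosas}, run for $H$ undiscounted steps from the lifted reward, have amplification $1$. This holds for both the ordinary and the deformed Bellman operator, and for any action encoder. The same is true of abstract stochastic games, robust MDPs and entropy-regularised backups.

\section{Rate, learning error and abstraction error}

\subsection{The certificate}

Amplification is the constant in front of the learning error in the decomposition of~\cite{rosas}.

\begin{lemma}\label{lem:cert}
Let an abstraction have error at most $\eps$ and amplification at most $\Lambda$. For every task $g$ and all abstract value functions $\bar V_0,\dots,\bar V_H$,
\[
\|\bar V_H-F(g)\|_\infty\le\Lambda\,\mathrm{res},\qquad
\mathrm{res}:=\|\bar V_0-g\|_\infty+\sum_{h=1}^H\|\bar V_h-\bar T_h\bar V_{h-1}\|_\infty .
\]
Consequently $\|\Gamma\bar V_H-V^g\|_\infty\le\Lambda\,\mathrm{res}+\eps$. (Proof in Appendix~\ref{app:cert}.)
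\end{lemma}

Our lower bounds use only that the decoder is $\Lambda$-Lipschitz on tasks. Any certificate for an agent that first draws its code and then learns supplies such a decoder. Indeed, suppose that $|\bar V_H(\bar s)-V^g(s)|\le\Lambda\,\mathrm{res}+e(s,g,\bar s)$ for all $\bar V_0,\dots,\bar V_H$, where $\E_{\bar s\sim\nu(\cdot\mid s)}e\le\eps$. Then
\[
g\mapsto\inf_{g'}\{F(g')(\bar s)+\Lambda\|g-g'\|_\infty\}
\]
is $\Lambda$-Lipschitz and lies within $e(s,g,\bar s)$ of $V^g(s)$.

\subsection{The trade-off}

For $S\sim\mu$ and $\bar S\sim\nu(\cdot\mid S)$, the \emph{rate} is $I_\mu(S;\bar S)/\ln|\mathcal O|$. It counts how many observations' worth of information the code keeps. Let $R_{A,H}(\eps,\Lambda)$ be the least rate achievable with error at most $\eps$ and amplification at most $\Lambda$, in the worst case over $\mu$ and over environments with at most $A$ actions.

\begin{definition}
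The \textbf{rate exponent} is
\[
\alpha(H,\Lambda):=\sup_{A}\ \limsup_{\eps\to0}\frac{\ln R_{A,H}(\eps,\Lambda)}{\ln(1/\eps)}.
\]
\end{definition}

\begin{theorem}[Rate--stability trade-off]\label{thm:main}
Let $H\ge2$ and $\Lambda\ge1$.
\begin{enumerate}
\item[(a)] For every integer $L\ge0$,
\[
\Lambda\ge2^L\binom{H+L}{L}\quad\Longrightarrow\quad\alpha(H,\Lambda)\le\frac{2(H+L)}{L+1}.
\]
\item[(b)] For every integer $L\ge1$ and every $\eta\in(0,1)$,
\[
\Lambda<\Big(\frac{\eta^2H}{48L}\Big)^{L}\quad\Longrightarrow\quad\alpha(H,\Lambda)\ge\frac{2(1-\eta)H}{L}.
\]
\item[(c)] If $\Lambda<2H/(2H-1)$, then $\alpha(H,\Lambda)=2H$.
\end{enumerate}
The lower bounds hold with $\liminf$ in place of $\limsup$. They use $2^L$ actions in (b) and two actions in (c). (Proof in Appendix~\ref{app:main}.)
\end{theorem}

Up to constants in the base, both thresholds have the form $(H/L)^L$. Below this threshold the exponent is at least about $2H/L$, and above it the exponent is at most about $2H/(L+1)$.

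\begin{tcolorbox}[colback=gray!10,colframe=black!60]
\textbf{The price of stability}: To divide the rate exponent by $L+1$, an abstraction must amplify learning errors by roughly $(H/L)^L$. Its residual must be that much smaller before it certifies the same accuracy.
\end{tcolorbox}

\section{Matching constructions}

\subsection{Building abstractions with signed transitions}\label{sec:upper}

Fix integers $m\ge1$ and $L\ge0$. For $0\le\ell\le L$, define random weighted trees $Z_{h,\ell}(s)$ as follows. The tree $Z_{0,\ell}(s)$ is the single leaf $o(s)$. For $h\ge1$, for each action $a$ and each $k=0,\dots,\ell$:
\begin{enumerate}
\item Draw $n_k:=m^{\ell-k+1}$ independent successors $s'\sim P(\cdot\mid s,a)$.
\item For each successor, attach a fresh copy of $Z_{h-1,k}(s')$ under action $a$, with weight $1/n_k$.
\item If $k\ge1$, also attach a fresh copy of $Z_{h-1,k-1}(s')$ for the same successor, with weight $-1/n_k$.
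\end{enumerate}
Let $\bar{\mathcal S}_h$ be the set of all such trees of height $h$. Let $\bar T_h$ take, at each tree, the maximum over actions of the weighted sum of its children's values. The weights under each action sum to one, so this is an abstract MDP with signed transitions. The encoder outputs $Z_{H,L}(s)$, and needs only a simulator.

\begin{proposition}\label{prop:upper}
In an environment with $A$ actions, this abstraction has amplification at most $2^L\binom{H+L}{L}$ and rate at most $(2A(L+1))^Hm^{H+L}$. For all $s$ and $g$,
\[
\E_{\bar s\sim\nu(\cdot\mid s)}\big|F(g)(\bar s)-V^g(s)\big|^2\le\big(A(4L+5)\big)^Hm^{-(L+1)}.
\]
(Proof in Appendix~\ref{app:upper}.)
\end{proposition}

Thus the upper bound holds for the code actually drawn. The lower bound will assume accuracy only on average over codes.

\subsection{Why no abstraction does better}\label{sec:lower}

\paragraph{From information to leaves.}
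Consider the tree of depth $H$ in which every internal node has $K$ children under each action. Let $\mathcal N$ be its set of leaves. For $y\in[0,1]^{\mathcal N}$, let $\val(y)$ be the root value obtained by averaging over children and maximising over actions.

\begin{lemma}\label{lem:leaves}
Fix $\mathcal A,K,H,\Lambda$ and $\eps$. There are an environment with action set $\mathcal A$ and a distribution $\mu$ with the following property. Any encoder of rate $R$ that has a $\Lambda$-Lipschitz decoder of error at most $\eps$ yields a random pair $(W,f)$ such that:
\begin{enumerate}
\item[(i)] $W\subseteq\mathcal N$ and $\E|W|\le4R+1$;
\item[(ii)] $f:\mathbb R^{\mathcal N}\to\mathbb R$ is smooth, depends only on the coordinates in $W$, and satisfies $\|\nabla f\|_1\le\Lambda$ and $\sup f-\inf f\le\Lambda$;
\item[(iii)] $|\E f(y)-\val(y)|\le2\eps$ for every $y\in[0,1]^{\mathcal N}$.
\end{enumerate}
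(Proof in Appendix~\ref{app:leaves}.)
\end{lemma}

\paragraph{Rewards with near-ties at $L$ scales.}
Fix $H,L,\Lambda$ and a constant $M\ge1$. Asymptotic notation in this subsection and in its proofs refers to $\eps\to0$ with these fixed. Take $\mathcal A=\{\pm1\}^L$ and
\[
K=\lceil\eps^{-3}\rceil,\quad q=\ln(1/\eps),\quad\tau=\eps q,\quad\rho=(\tau q^{3H+3})^{-1/L},\quad\kappa_h^j=\tau q^{3h}\rho^{\,j-1}.
\]
Then $\rho=\eps^{-1/L+o(1)}$. Let $\sigma(\theta)$ be $M\theta$ clipped to $[-1,1]$, and let $\omega=1-1/(4M)$. If $\theta$ is uniform on $[-1,1]$, then $\E(1+|\sigma(\theta)|)/2=\omega$.

For every node $u$ and every $j\le L$, draw $\theta_u^j$ uniformly from $[-1,1]$ and draw standard Gaussians $\zeta_u^j$ and $\xi_u^j$, all independently. Here $j$ is an index, as it is on $\kappa$. For a leaf $v$, let $v_0,\dots,v_H$ be its path from the root and $a_1,\dots,a_H$ the actions along it. Define the following functions of $v$:
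\begin{equation}\label{eq:psi}
\chi_h^j=a_h^j\,\sigma(\theta^j_{v_{h-1}}),\qquad
w_h^j=\begin{cases}(1+\chi_h^j)/2,&j\le L,\\ \omega,&j=L+1,\end{cases}\qquad
\Psi_h^j=\prod_{i=h+1}^Hw_i^j .
\end{equation}
For $j\le L$, the function $\Psi_h^j\in[0,1]$ rewards matching the $j$th action bit to the sign of $\theta^j$ at every step after $h$. For $t\in[0,\tau]$, the leaf rewards are
\begin{equation}\label{eq:y}
y_v(t)=t\,\Psi_0^1+\sum_{h=1}^H\bigg[3q\sum_{j=1}^{L+1}\kappa_h^j\Psi_h^j
+\sum_{j=1}^L\kappa_h^ja_h^j\zeta^j_{v_{h-1}}\big(\Psi_h^j-\Psi_h^{j+1}\big)
+\sum_{j=1}^L\kappa_h^{j+1}\xi^j_{v_h}\Psi_h^{j+1}\bigg].
\end{equation}
The first term is the signal. The $\zeta$ terms move reward between adjacent scales without changing its optimal value. The $\xi$ terms are noise that can only be removed by averaging over many children. An accurate decoder must respond to the signal.

\begin{lemma}\label{lem:signal}
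Let $(W,f)$ be as in Lemma~\ref{lem:leaves} and independent of $y$. Then
\[
\E\big[f(y(\tau))-f(y(0))\big]\ge(\omega^H-o(1))\,\tau .
\]
(Proof in Appendix~\ref{app:signal}.)
\end{lemma}

\paragraph{Directions that a stable decoder cannot see.}
Fix $(W,f)$ and $t$. For a random vector $\phi=(\phi_v)$, write
\[
\langle\phi\rangle:=\E\sum_{v\in W}\partial_vf(y(t))\,\phi_v .
\]
In particular, $\frac{d}{dt}\E f(y(t))=\langle\Psi_0^1\rangle$. Let $W_u$ be the set of leaves of $W$ that descend from or equal $u$. If $W_p\ne\emptyset$, call a child $u$ of $p$ \emph{heavy} if $|W_u|\ge|W_p|/\rho^2$, and \emph{light} otherwise. For $v\in W$, let $b_h=\1\{v_h\text{ is heavy}\}$.

\begin{lemma}\label{lem:null}
Let $1\le h\le H$ and $j\le L$. Let $\pi$ be a fixed bounded function of $(b_i,\chi_i)_{i<h}$. Then, uniformly in $W$, $f$ and $t$,
\[
\big\langle\pi\,\chi_h^j(\Psi_h^j-\Psi_h^{j+1})\big\rangle=o(1)
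\qquad\text{and}\qquad
\big\langle\pi\,\chi_h^j\,b_h\Psi_h^{j+1}\big\rangle=o(1).
\]
(Proof in Appendix~\ref{app:null}.)
\end{lemma}

\paragraph{Cancelling the signal.}
The last step is deterministic. Regard $b\in\{0,1\}^H$ and $\chi\in[-1,1]^{H\times L}$ as free variables, with $w$ and $\Psi$ given by~\eqref{eq:psi}. A \emph{strategy} is a family of bounded functions $r_h^j,e_h^j$ of $(b_i,\chi_i)_{i<h}$. Its \emph{remainder} is
\begin{equation}\label{eq:rem}
\mathcal R:=\Psi_0^1-\sum_{h=1}^H\sum_{j=1}^L\chi_h^j\Big[r_h^j\big(\Psi_h^j-\Psi_h^{j+1}\big)+e_h^j\,b_h\Psi_h^{j+1}\Big].
\end{equation}

\begin{lemma}\label{lem:cancel}
\begin{enumerate}
\item[(i)] If $\eta\in(0,1)$ and $\eta H\ge2L$, some strategy has $|\mathcal R|\le\big(48L/(\eta^2H)\big)^L$ whenever $\sum_hb_h\ge\eta H$.
\item[(ii)] If $L=1$ and $H\ge2$, some strategy has $|\mathcal R|\le1-1/(2H)$ whenever $b\ne0$.
\end{enumerate}
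(Proof in Appendix~\ref{app:cancel}.)
\end{lemma}

If $W$ is small, every path to a leaf of $W$ has many heavy steps. The signal then equals a very small vector plus directions that $f$ cannot see. Only a large gradient can respond to it.

\section{Case studies}

\subsection{Three regimes of stability}

Let $\Lambda^*(H,k):=\inf\{\Lambda\ge1:\alpha(H,\Lambda)\le k\}$ be the amplification needed to reach exponent $k$.

\begin{corollary}\label{cor:regimes}
\begin{enumerate}
\item[(i)] For every $H\ge2$, $\alpha(H,1)=2H$.
\item[(ii)] For every non-integer $\lambda>0$, $\alpha(H,H^\lambda)=(2+o(1))H/\lceil\lambda\rceil$ as $H\to\infty$.
\item[(iii)] If $k\to\infty$ and $k/H\to0$, then $\ln\Lambda^*(H,k)=(2+o(1))\,(H/k)\ln k$. For every fixed $k>2$, $\ln\Lambda^*(H,k)=\Theta(H)$ as $H\to\infty$.
\end{enumerate}
(Proof in Appendix~\ref{app:cor}.)
\end{corollary}

Part (i) limits what soft state-action abstractions can achieve across tasks. No choice of distortion, decoder or action encoder lowers their worst-case exponent below $2H$. Part (ii) shows that the barrier survives amplification as large as $H^{0.99}$, while $H^{1.01}$ halves the exponent. Part (iii) shows that the horizon-free exponents of multilevel methods cannot be reproduced by any well-conditioned abstraction.

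\subsection{Discounted problems}

Now let $g(o(s))$ be paid at every step, with discount $\gamma$, and put $H_\gamma=1/(1-\gamma)$. The map from rewards to values in a discounted abstract MDP is $H_\gamma$-Lipschitz. The next bound allows any fixed power of this constant.

\begin{corollary}\label{cor:disc}
For every $c\ge1$ and $\delta>0$ there is a number of actions $A$ such that the following holds for all $\gamma$ close enough to $1$ and then all small enough $\eps$. Recovering the discounted values of all tasks to error $\eps$ with an $H_\gamma^c$-Lipschitz decoder requires worst-case rate at least $\eps^{-(2-\delta)H_\gamma\ln H_\gamma}$. (Proof in Appendix~\ref{app:cor}.)
\end{corollary}

\section{Conclusion}

How much information does an abstraction need? The answer depends on how much it may amplify learning errors. The two terms of the learning--abstraction decomposition are linked through the rate: at a given abstraction error, a substantially lower rate exponent forces a larger constant in front of the residual. Theorem~\ref{thm:main} gives this relation, and signed multilevel trees attain it.

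The result is a worst case over environments and tasks, taken at fixed horizon as $\eps\to0$. The hard environments have large observation sets, and structured environments may compress much better. Amplification is also a worst-case notion: it covers learning errors that depend on the code drawn. We have not determined the constants at the thresholds $\Lambda\asymp H^L$, the leading constant in the later steps of the staircase when there are only two actions, or an upper bound matching Corollary~\ref{cor:disc}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For (a), apply Proposition~\ref{prop:upper} with $m=\big\lceil\big((A(4L+5))^H\eps^{-2}\big)^{1/(L+1)}\big\rceil$. The error is at most $\eps$ by Jensen's inequality, and the rate is $O(\eps^{-2(H+L)/(L+1)})$. The case $L=0$ gives the upper bound in (c).

We prove the two lower bounds together. For (b), put $\varrho=(48L/(\eta^2H))^L$ and $k=(1-\eta)H$. Since $\Lambda\ge1$, the hypothesis gives $\eta^2H>48L$, so Lemma~\ref{lem:cancel}(i) applies. For (c), put $L=1$, $\varrho=1-1/(2H)$ and $k=H$. In both cases $\Lambda\varrho<1$. Choose $M$ so that $\omega^H>\Lambda\varrho$, and fix the strategy from Lemma~\ref{lem:cancel}. Neither choice depends on $\eps$.

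Take an abstraction of the environment in Lemma~\ref{lem:leaves}, with rate $R$, and let $(W,f)$ be the resulting pair. Along the path to a leaf $v\in W$, the count $|W_{v_h}|$ never increases and ends at $1$. Each light step divides it by more than $\rho^2$. So if $|W|\le\rho^{2k}$, every such path has fewer than $k$ light steps, and Lemma~\ref{lem:cancel} gives $|\mathcal R_v|\le\varrho$ for all $v\in W$. By~\eqref{eq:rem} and Lemma~\ref{lem:null},
\[
\langle\Psi_0^1\rangle=\langle\mathcal R\rangle+o(1)\le\Lambda\varrho+o(1).
\]
If $|W|>\rho^{2k}$, we still have $\langle\Psi_0^1\rangle\le\Lambda$. Integrate over $t\in[0,\tau]$, average over $(W,f)$, and apply Lemma~\ref{lem:signal}:
\[
\omega^H\le\Lambda\varrho+\Lambda\Pr\big(|W|>\rho^{2k}\big)+o(1).
\]
The probability is therefore bounded away from zero. Hence
\[
4R+1\ge\E|W|=\Omega(\rho^{2k})=\eps^{-2k/L+o(1)}.\qedhere
\]
\end{proof}

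\subsection{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

\begin{proof}
Let $U_h=\bar T_H\cdots\bar T_{h+1}$. Then
\[
\bar V_H-F(g)=U_0(\bar V_0)-U_0(g)+\sum_{h=1}^H\big[U_h(\bar V_h)-U_h(\bar T_h\bar V_{h-1})\big].
\]
Each $U_h$ is $\Lambda$-Lipschitz, which gives the first claim. The second follows because $\Gamma$ is non-expansive.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{proof}
\emph{Error.} Let $e_{h,\ell}$ be the largest root-mean-square difference, over $s$ and $g$, between the value of $Z_{h,\ell}(s)$ and $T^h(g\circ o)(s)$. We show by induction that $e_{h,\ell}\le c_hm^{-(\ell+1)/2}$, where $c_h^2=(A(4L+5))^h$. For $h=0$ the error is zero.

Fix an action. The expectation of its weighted sum telescopes to the expected value of $Z_{h-1,\ell}(s')$, so the bias is at most $e_{h-1,\ell}$. Before weighting, a successor in group $k\ge1$ contributes a difference of two estimates of the same number. This difference has $L^2$ norm at most $e_{h-1,k}+e_{h-1,k-1}\le2c_{h-1}m^{-k/2}$. For $k=0$ the norm is at most $1+e_{h-1,0}\le2c_{h-1}$. The contributions are independent, so the variance is at most
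\[
\sum_{k=0}^\ell\frac{4c_{h-1}^2m^{-k}}{m^{\ell-k+1}}\le4(L+1)c_{h-1}^2m^{-(\ell+1)}.
\]
The squared error of a maximum is at most the sum of the $A$ squared errors. This completes the induction.

\emph{Rate.} Let $N_{h,\ell}$ be the number of leaves of $Z_{h,\ell}$, with $N_{h,-1}=0$. Then $N_{0,\ell}=1$ and
\[
N_{h,\ell}=A\sum_{k\le\ell}m^{\ell-k+1}(N_{h-1,k}+N_{h-1,k-1}).
\]
By induction, $N_{h,\ell}\le(2A(L+1))^hm^{h+\ell}$. The shape and weights of the tree are deterministic. So the code takes at most $|\mathcal O|^{N_{H,L}}$ values, and the rate is at most $N_{H,L}$.

\emph{Amplification.} Suppose the values in one layer change by at most $1$. Then the value of a tree with index $\ell$, lying $i$ layers higher, changes by at most $\Lambda_{i,\ell}$, where
\[
\Lambda_{0,\ell}=1,\qquad\Lambda_{i,\ell}=\Lambda_{i-1,\ell}+2\sum_{k<\ell}\Lambda_{i-1,k}.
\]
The same bound scales linearly with the size of the change. By induction,
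\[
\Lambda_{i,\ell}\le2^\ell\sum_{k\le\ell}\binom{i-1+k}{k}=2^\ell\binom{i+\ell}{\ell}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:leaves}}\label{app:leaves}

\begin{proof}
Let $N=|\mathcal N|$. Choose an integer $J\ge3(\Lambda+1)/\eps$, and then an integer $B\ge\max\{8,N+1\}$ with
\begin{equation}\label{eq:B}
\Lambda\sqrt{(1+JB^{-1/2})^N-1}\le\eps/3 .
\end{equation}
The states are pairs $(x,u)$, where $x\in[B]^{\mathcal N}$ and $u$ is a node of the tree. An action keeps $x$ and moves to a uniformly random child of $u$ under that action. Leaves are absorbing. The observation at a leaf $v$ is $(v,x_v)$, and all other states show a blank. Thus $|\mathcal O|=NB+1\le B^2$. Under $\mu$, the state is $(X,\text{root})$ with $X$ uniform. The value of this state is $\val\big((g(v,X_v))_v\big)$. All tasks below give the blank reward zero.

\emph{The set $W$.} Fix a code $\bar s$, and let $p$ be the law of $X$ given $\bar s$. We partition the support of $p$ greedily. Let $E$ be the part that remains at stage $i$, and let $u_i=p(E)$. Choose a largest set $W_i$ for which some assignment $x_{W_i}$ satisfies
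\[
p_i:=p\big(E\cap\{X_{W_i}=x_{W_i}\}\big)\ge u_iB^{-|W_i|/2}.
\]
The empty set always qualifies. Remove this event as the $i$th cell, and repeat. By maximality, conditionally on that cell,
\begin{equation}\label{eq:dense}
\Pr(X_U=x_U)\le B^{-|U|/2}\qquad\text{for all }U\subseteq\mathcal N\setminus W_i\text{ and all }x_U .
\end{equation}
The entropy of $p$ is at most
\[
\sum_ip_i\Big[\ln\frac1{p_i}+(N-|W_i|)\ln B\Big]\le N\ln B-\frac{\ln B}2\sum_ip_i|W_i|+\sum_ip_i\ln\frac1{u_i}.
\]
Since $p_i=u_i-u_{i+1}$, the last sum is at most $\int_0^1\ln(1/u)\,du=1$. Let $W$ be the set belonging to the cell that contains $X$. Averaging over $\bar s$ gives
\[
\E|W|\le2\big(I(X;\bar S)+1\big)/\ln B\le4R+1.
\]

\emph{The function $f$.} Let $G$ be a table on $\mathcal N\times[B]$ with independent entries, uniform on the grid $\{0,1/J,\dots,(J-1)/J\}$ and independent of $(X,\bar S)$. Let $G^{y}$ be obtained by overwriting each entry $(v,X_v)$ with $y_v$ clipped to $[0,1]$. Let $G^{y,W}$ be obtained by doing so only for $v\in W$. The code and the cell determine $W$ and $X_W$, so they determine
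\[
f_0(y):=\E_G\,F(G^{y,W})(\bar S).
\]
This function is $\Lambda$-Lipschitz, has oscillation at most $\Lambda$, and depends only on $y_W$.

Let $y$ lie on the grid. The task $G^y$ has value $\val(y)$ at $(X,\text{root})$. Conditioning on $(X,G)$ and using the error bound gives
\[
|\E F(G^y)(\bar S)-\val(y)|\le\eps.
\]
Now condition on the code and the cell. The density of the law of $G^y$ with respect to that of $G^{y,W}$ is
\[
g\mapsto\E_X\prod_{v\notin W}J\,\1\{g(v,X_v)=y_v\}.
\]
Let $X'$ be a conditionally independent copy of $X$. By~\eqref{eq:dense}, the second moment of this density is
\[
\E\,J^{\,|\{v\notin W:\,X_v=X'_v\}|}\le\sum_{U\subseteq\mathcal N\setminus W}J^{|U|}\Pr(X_U=X'_U)\le(1+JB^{-1/2})^N .
\]
By~\eqref{eq:B} and Cauchy--Schwarz, the two laws are within total variation $\eps/(3\Lambda)$. The function $F(\cdot)(\bar s)$ has oscillation at most $\Lambda$ over tasks. Therefore $|\E f_0(y)-\val(y)|\le4\eps/3$.

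The function $\val$ is $1$-Lipschitz, so rounding a general $y\in[0,1]^{\mathcal N}$ to the grid adds at most $(\Lambda+1)/J\le\eps/3$. Finally, let $f$ be a mollification of $f_0$ that is uniformly within $\eps/3$ of it. This preserves the dependence on $y_W$, the oscillation bound and the Lipschitz bound. The last of these is equivalent to $\|\nabla f\|_1\le\Lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signal}}\label{app:signal}

\begin{proof}
Collect the terms of~\eqref{eq:y} as $y_v(t)=t\Psi_0^1+\sum_{h=1}^H\sum_{j=1}^{L+1}c_h^j\Psi_h^j$, where
\[
c_h^j=3q\kappa_h^j+\kappa_h^ja_h^j\zeta^j_{v_{h-1}}-\kappa_h^{j-1}a_h^{j-1}\zeta^{j-1}_{v_{h-1}}+\kappa_h^j\xi^{j-1}_{v_h}.
\]
Terms whose Gaussian has index $0$ or $L+1$ are omitted. Equivalently, $y_v(t)=\sum_jd_H^j$, where
\begin{equation}\label{eq:d}
d_0=(t,0,\dots,0),\qquad d_h^j=w_h^jd_{h-1}^j+c_h^j .
\end{equation}

Let $\tilde y(t)$ be defined in the same way with all Gaussians clipped to $[-q,q]$. The tree has $\eps^{-O(1)}$ nodes, so $\Pr(\tilde y\ne y)=o(\eps)$. After clipping, and for small $\eps$, we have $0\le c_h^j\le6q\kappa_h^j\le6q^{-2}$. Hence every $d_h^j$ is nonnegative and $\tilde y(t)\in[0,1]^{\mathcal N}$.

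Consider first the control problem in which each action leads to a node with freshly drawn clipped variables, so that averages over $K$ children become exact expectations. We claim that the optimal value at depth $h$, averaged over the $\theta$ and $\zeta$ variables of the current node, is
\[
\omega^{H-h}\sum_jd_h^j+C_h,
\]
where $C_h$ depends neither on $t$ nor on the path. This is clear for $h=H$. For the inductive step, note that the $\zeta$ terms cancel in $\sum_jc_h^j$ and that the $\xi$ terms have mean zero. So the value of an action at depth $h-1$ is $\omega^{H-h}\sum_jw_h^jd_{h-1}^j$ plus a constant. Since $d_{h-1}^j\ge0$, it is maximised by taking $a_h^j$ to be the sign of $\theta^j_{v_{h-1}}$ for every $j$. Each $w_h^j$ then has mean $\omega$, which proves the claim. The averaged root value is thus $\omega^Ht+C_0$.

In the finite tree, condition on the variables along the path to a node. The values of its $K$ children under one action are then independent, identically distributed and in $[0,1]$. The largest of the $A$ deviations of these averages from their means has expectation at most $A/\sqrt K$. Each level therefore adds at most $A/\sqrt K$ to the expected difference between the two problems. So
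\[
\E\val(\tilde y(t))=\omega^Ht+C_0+O(K^{-1/2}).
\]
By Lemma~\ref{lem:leaves}(ii) and (iii), $\E f(y(t))=\omega^Ht+C_0+O(\eps)$. Subtract the cases $t=\tau$ and $t=0$, and use $\eps=o(\tau)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:null}}\label{app:null}

\begin{proof}
Write $Y=f(y(t))$, viewed as a function of all the node variables. Let $p$ range over the nodes of depth $h-1$ with $W_p\ne\emptyset$. On $W_p$, the coefficient $\pi$ takes a single value $\pi_p$. This value depends only on $\theta$ variables of strict ancestors of $p$.

\emph{Integration by parts in the noise.} Let $u$ be a child of $p$, reached by action $a_u$. By~\eqref{eq:y},
\[
\frac{\partial y_v}{\partial\zeta_p^j}=\kappa_h^ja_h^j(\Psi_h^j-\Psi_h^{j+1})\,\1\{v_{h-1}=p\},\qquad
\frac{\partial y_v}{\partial\xi_u^j}=\rho\kappa_h^j\Psi_h^{j+1}\,\1\{v_h=u\}.
\]
Apply the chain rule and the Gaussian identity $\E[\partial_\xi Y]=\E[\xi Y]$. Both quantities in the lemma then take the form
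\begin{equation}\label{eq:ibp}
\frac1{\kappa_h^j}\sum_p\E\big[\pi_p\,\Xi_p\,\sigma(\theta_p^j)\,Y\big].
\end{equation}
For the first quantity, $\Xi_p=\zeta_p^j$. For the second, $\Xi_p=\rho^{-1}\sum_ua_u^j\xi_u^j$, summed over the heavy children of $p$. A node has at most $\rho^2$ heavy children. In both cases, therefore, $\Xi_p$ is a centred Gaussian of variance at most $1$ that does not involve any $\theta$.

\emph{Integration by parts in the tie.} Let $\Sigma(\theta)=\int_\theta^1\sigma$. Since $\sigma$ is odd, $\Sigma(\pm1)=0$, and $|\Sigma|\le1$. We may thus replace $\sigma(\theta_p^j)Y$ in~\eqref{eq:ibp} by $\Sigma(\theta_p^j)\,\partial Y/\partial\theta_p^j$. By~\eqref{eq:d},
\[
\frac{\partial y_v}{\partial\theta_p^j}=\tfrac12a_h^j\sigma'(\theta_p^j)\,d_{h-1}^j\Psi_h^j\,\1\{v_{h-1}=p\}.
\]
Let $G^*$ be the largest absolute value among all the $\zeta$ and $\xi$ variables. Then $|d_{h-1}^j|\le3H(q+G^*)\kappa_{h-1}^j$. Different nodes $p$ have disjoint sets of leaves, and $\|\nabla f\|_1\le\Lambda$. Hence
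\[
\sum_p\Big|\frac{\partial Y}{\partial\theta_p^j}\Big|\le3\Lambda MH(q+G^*)\,\kappa_{h-1}^j .
\]
Since $\kappa_{h-1}^j/\kappa_h^j=q^{-3}$, expression~\eqref{eq:ibp} is
\[
O\Big(q^{-3}\,\E\big[(q+G^*)\max_p|\Xi_p|\big]\Big).
\]
The largest absolute value of $\eps^{-O(1)}$ centred Gaussians of variance at most $1$ has second moment $O(q)$. By Cauchy--Schwarz, the bound is $O(q^{-3/2})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cancel}}\label{app:cancel}

\begin{proof}
It is enough to construct the strategy for $\chi\in\{\pm1\}^{H\times L}$. Indeed, extend each $r_h^j$ and $e_h^j$ multilinearly in $\chi$. The factors in each term of~\eqref{eq:rem} involve disjoint sets of $\chi$ variables. So $\mathcal R$ is multilinear in $\chi$, and $|\mathcal R|$ is largest at a vertex.

After the terms of steps $1,\dots,h$ have been subtracted from $\Psi_0^1$, what remains is $\sum_{j=1}^{L+1}D_h^j\Psi_h^j$. Here $D_0=(1,0,\dots,0)$ and
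\begin{equation}\label{eq:D}
D_h^j=w_h^jD_{h-1}^j-r_h^j\chi_h^j+\big(r_h^{j-1}-e_h^{j-1}b_h\big)\chi_h^{j-1},
\end{equation}
with the strategy terms of index $0$ and $L+1$ omitted. Thus $\mathcal R=\sum_jD_H^j$.

\medskip
\emph{Part (i): phases.} Put $\beta=\eta/4$, $n=\lfloor\eta H/(2L)\rfloor\ge1$ and $\delta=2/(\beta n)$. Define $z_1=1$ and
\[
z_{h+1}=\begin{cases}\min\{1,2z_h\},&b_h=1,\\(1-\beta)z_h,&b_h=0.\end{cases}
\]
Call step $h$ \emph{full} if $b_h=1$ and $z_h\ge1/2$. Full steps do not decrease $z$, the other heavy steps double it, and $z_{H+1}\le1$. So at most $H\log_2\frac1{1-\beta}\le2\beta H=\eta H/2$ heavy steps are not full. If $\sum_hb_h\ge\eta H$, there are therefore at least $nL$ full steps.

Divide time into consecutive phases, each ending at its $n$th full step. Both $z_h$ and the phase containing step $h$ are determined by $b_1,\dots,b_{h-1}$.

\emph{One unit in one phase.} Suppose a phase starts with coefficient $1$ in a component $j\le L$ and $0$ elsewhere. Write $D$ and $C$ for the current coefficients of components $j$ and $j+1$. At step $h$, if every earlier $\chi^j$ in this phase was $+1$, play
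\[
r_h^j=\min\{D,\beta\delta z_h\},\qquad e_h^j=r_h^j+\min\{C_+,\delta z_h\},
\]
where $C_+=\max\{C,0\}$. Otherwise play $r_h^j=e_h^j=0$. Until the first $-1$ occurs, the following holds before each step $h$:
\begin{equation}\label{eq:inv}
D\ge0,\qquad-\delta\le C\le\delta(1-z_h).
\end{equation}
It holds at the start of the phase. Suppose that $\chi_h^j=+1$, and write $w=w_h^{j+1}\in[0,1]$. Then $D$ becomes $D-r_h^j\ge0$, and there are three cases for $C$.
\begin{itemize}
\item If $b_h=0$, then $C$ becomes $wC+r_h^j$. This lies between $-\delta$ and $\delta(1-z_h)+\beta\delta z_h=\delta(1-z_{h+1})$.
\item If $b_h=1$ and $C\le0$, then $C$ becomes $wC\in[-\delta,0]$.
\item If $b_h=1$ and $C>0$, then $C$ becomes $wC-\min\{C,\delta z_h\}$. This lies between $-\delta$ and $\delta\max\{0,1-2z_h\}=\delta(1-z_{h+1})$.
\end{itemize}
So~\eqref{eq:inv} is preserved.

If no $-1$ occurs in the phase, each of the $n$ full steps removes at least $\min\{D,1/n\}$ from $D$. The phase then ends with $D=0$ and $|C|\le\delta$.

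If the first $-1$ occurs at step $h$, then $w_h^j=0$, so $D$ becomes $r_h^j\le\delta/4$. The coefficient $C$ becomes either $wC-r_h^j$ or $wC+\min\{C_+,\delta z_h\}$. By~\eqref{eq:inv}, its absolute value is at most $5\delta/4$. Later steps only multiply $D$ and $C$ by numbers in $[0,1]$.

In either case, the phase ends with
\[
|D|+|C|\le\frac{3\delta}2=\frac{12}{\eta n}\le\frac{48L}{\eta^2H}.
\]

\emph{Combining the phases.} The recursion~\eqref{eq:D} is linear in $(D,r,e)$. In each phase, add up the strategies above over $j$, weighted by the coefficients at the start of that phase. Each of them tracks its own pair $(D,C)$. At the start of phase $i\le L$, only components $1,\dots,i$ can be nonzero, so all the required strategies exist. Each phase multiplies $\sum_j|D^j|$ by at most $48L/(\eta^2H)$. After phase $L$, play zero, which cannot increase this sum. This proves (i).

\medskip
\emph{Part (ii).} Write $(D,C)$ for the two components. Play $r_h^1=1/H$ and $e_h^1=1/(2H)$ as long as all earlier $\chi^1$ were $+1$, and play zero afterwards. Until the first $-1$, each step lowers $D$ by $1/H$. It replaces $C$ by $\omega C+1/H$ if the step is light, and by $\omega C+1/(2H)$ if it is heavy.

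If no $-1$ occurs and $b\ne0$, we end with $D=0$ and $0\le C\le1-1/(2H)$. If the first $-1$ occurs at step $h$, then just after that step $D=1/H$ and $-1/H\le C\le(h-\tfrac32)/H$. Later steps multiply each coefficient by a number in $[0,1]$. Hence
\[
-1/H\le\mathcal R\le\max\{1/H,\,1-1/(2H)\}.
\]
For $H\ge2$, this proves (ii).
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:regimes} and~\ref{cor:disc}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
Part (i) is Theorem~\ref{thm:main}(c).

For (ii), use part (a) of the theorem with $L=\lfloor\lambda\rfloor$, and part (b) with $L=\lceil\lambda\rceil$ and any fixed $\eta$. Both hypotheses hold for large $H$. Then let $\eta\to0$.

For (iii), part (a) with $L=\lceil2H/(k-2)\rceil$ gives
\[
\ln\Lambda^*(H,k)\le L\ln\big(2e(1+H/L)\big)\le L\ln(ek).
\]
For the lower bound, take $L=\lceil2(1-\eta)H/k\rceil-1$, which is positive when $H/k$ is large. Then $2(1-\eta)H/L>k$, so part (b) gives
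\[
\ln\Lambda^*(H,k)\ge L\ln(\eta^2k/96).
\]
Let $k$ and $H/k$ tend to infinity, and then let $\eta\to0$. This gives the first claim. For fixed $k>2$, the upper bound is $O(H)$. Since $\Lambda^*$ is non-increasing in $k$, we may apply the lower bound at $\max\{k,1000\}$ with $\eta=1/2$, which gives $\Omega(H)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
Fix an integer $L>c$ and $\eta\in(0,1)$ with $2(1-\eta)(1-c/L)>2-\delta$. Put $A=2^L$ and
\[
H=\big\lfloor(L-c)\ln H_\gamma/\ln(1/\gamma)\big\rfloor.
\]
As $\gamma\to1$, we have $H\sim(L-c)H_\gamma\ln H_\gamma$.

The tasks used in Lemma~\ref{lem:leaves} pay nothing before the absorbing leaves. Their discounted value at a root is therefore $\gamma^HH_\gamma\val(y)$. Dividing the decoder by $\gamma^HH_\gamma$ gives a decoder for these finite-horizon tasks. Its error is $O(\eps)$ for fixed $\gamma$, and its Lipschitz constant is at most $H_\gamma^{c-1}\gamma^{-H}\le H_\gamma^{L-1}$. For $\gamma$ close to $1$, this is less than $(\eta^2H/(48L))^L$. The proof of Theorem~\ref{thm:main}(b) then gives a rate of at least $\eps^{-2(1-\eta)H/L+o(1)}$, and $2(1-\eta)H/L>(2-\delta)H_\gamma\ln H_\gamma$.
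\end{proof}

\end{document}
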